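\documentclass[12pt]{amsart}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\dH}{d_{\mathcal H}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Minimax distribution estimation for time series via GANs]
{Minimax distribution estimation for time series with long memory and heavy tails via DNN-based GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lu, Mo, Xiao, Xu and Yao bounded the error of generative adversarial networks (GANs) that estimate the joint law of $l$ consecutive values of a $p$-dimensional time series with geometric moment contraction. We determine the minimax rate of this problem, also when the contraction is only polynomial. Suppose that the $\beta$-th moment of the coupling distance at lag $k$ decays like $k^{-\gamma}$, that $\omega\ge\beta$ moments are finite, and that the test functions are $b$-H\"older. With $D=lp$, the rate is $n^{-\rho}$, where
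\[
\rho=\min\Big\{\frac12,\ \frac bD,\ \frac{\gamma(b\wedge1)}{\beta},\ \frac{\gamma}{1+\gamma},\ \frac{\omega}{\omega+D+(\omega-\beta)/\gamma}\Big\}.
\]
Geometric contraction corresponds to $\gamma=\infty$, with an additional logarithmic factor for heavy tails, which we identify. The upper and lower bounds agree up to constants when the minimum is attained once, and up to logarithms otherwise. A single GAN estimator, which uses none of $b,\beta,\gamma,\omega$, attains all the upper bounds. No mixing condition, Markov property or density is assumed.
\end{abstract}

\maketitle

\section{Introduction}

Consider $n$ observations of a stationary time series $\{X_t\}$ in $\R^p$, and write $\pi^l$ for the law of $l$ consecutive values, a probability measure in dimension $D=lp$. This paper asks how accurately $\pi^l$ can be estimated, and whether generative adversarial networks (GANs) [\citet{goodfellow}] built from deep neural networks (DNNs) reach that accuracy.

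\citet[Theorem 3.1]{lu} gave a non-asymptotic bound for such GANs, in the integral probability metric of a H\"older class of order $b$, for series with geometric moment contraction. For sub-Gaussian data their bound is at best $n^{-b/(2(D+1+b))}$ up to logarithms, and it is weaker under a moment condition. Bounded independent data allow the exponent $\min\{1/2,b/D\}$. One would like to know how much of this gap is due to dependence and tails, and what happens when the past is forgotten slowly.

The obstacle is that moment contraction controls the \emph{distance} between the series and a copy that is independent of the past. The two need never coincide, and the series need not be strongly mixing [\citet{andrews}]. At small spatial scales, which decide the rate in high dimension, the memory may therefore be very long. We show that a sharp answer is nevertheless possible for every polynomial rate of contraction.

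\subsection{Literature review}

For bounded independent data, \citet{huang} proved that GANs attain the rate $n^{-b/D}\vee n^{-1/2}$, with a factor $\log n$ when $2b=D$. See \citet{liang} for minimax lower bounds, \citet{schreuder} for the empirical measure, and \citet{jiao} for norm-constrained discriminators. For dependent data, besides \citet{lu}, \citet{kuhl} treat adversarial learning from Young towers with exponential tails, and \citet{llorens} prove consistency under absolute regularity.

The closest rate results concern empirical measures. \citet{fournier} obtain Wasserstein rates for independent and for maximal-correlation mixing sequences. The inequalities of \citet{deb} apply when the absolute regularity coefficients decay like $k^{-\gamma}$. For a H\"older ball on a cube they give, outside boundary cases, the exponent $\min\{1/2,b/D,\gamma/(1+\gamma)\}$. The observation that a rich function class can hide long-range dependence is theirs. \citet{pages} cover non-Markov processes whose conditional laws converge in total variation. Moment contraction implies none of these hypotheses.

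Without mixing, \citet{kloeckner} and \citet{riekert} treat Markov chains that contract geometrically in Wasserstein distance. For light tails they recover the independent rates up to logarithms. \citet{phandoidaen} develop empirical process theory under summable functional dependence measures. We know of no earlier minimax result for $\pi^l$ under polynomial moment contraction, or under geometric moment contraction with heavy tails.

\subsection{Our contributions}

Our first result, Theorem \ref{thm:upper}, bounds the error of the GAN estimator. Under the assumptions of \citet{lu} on the time series, it gives the exponent $\min\{1/2,b/D,\omega/(\omega+D)\}$ when $\omega$ moments are finite. It also covers every polynomial rate of contraction and moments of every positive order.

Our second result, Theorem \ref{thm:lower}, is a lower bound for all estimators and every block length $l$. The exponents in the two theorems always agree. Outside the boundaries between regimes, the bounds agree up to constants.

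The main new tool is Lemma \ref{lem:key}. At each dyadic lag we split the coupling according to the distance $\delta$ between the series and its copy. On each piece, the conditional law of the series can charge a point only as much as $\pi^l$ charges a $\delta$-neighbourhood of it. This deterministic domination takes the place of a mixing inequality. It is combined with two known devices: dyadic martingale decompositions [\citet{peligrad}], and the choice between first and second moment bounds at each spatial scale [\citet{dereich,fournier}]. The reduction of the GAN error to the error of the empirical measure follows the scheme of \citet{huang}.

\subsection{Organization of the paper and some notations}

Section \ref{sec:pre} describes the model and the estimator. Section \ref{sec:main} states the two theorems, and Section \ref{sec:ex} gives examples. The proofs occupy Sections \ref{sec:upper} and \ref{sec:lower}.

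We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $\|\cdot\|_1$ for the $\ell_1$ norm, $x_\pm=(\pm x)\vee0$, and $\mu(f)=\int f\dif\mu$. The image of $\nu$ under $g$ is $g_\#\nu$. Let $b=r+q$, with $r\ge0$ an integer and $q\in(0,1]$. The class $\mathcal H=\mathcal H^b(\R^D)$ consists of the functions whose partial derivatives of orders $0,\dots,r$ are bounded by $1$, and whose derivatives of order $r$ are $q$-H\"older with constant $1$. The loss is
\[
\dH(\mu,\mu')=\sup_{f\in\mathcal H}|\mu(f)-\mu'(f)|.
\]
The supremum may be restricted to a countable subclass that is dense for locally uniform convergence. With $\bar b=b\wedge1$, every $f\in\mathcal H$ satisfies
\begin{equation}\label{e:mod}
|f(x)-f(y)|\le C(\|x-y\|\wedge1)^{\bar b}.
\end{equation}
The positive constants $c,C$ may change from line to line. They depend only on $l,p,b$ and on the parameters $\beta,\omega,\gamma,C_\omega,C_1,C_2,A,B$ introduced below. Throughout, $n\ge2l$.

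\section{Preliminaries}\label{sec:pre}

\subsection{Time series assumptions}

As in \citet{wu}, let
\begin{equation}\label{e:series}
X_t=G(\dots,\e_{t-1},\e_t)\in\R^p,\qquad t\in\Z,
\end{equation}
with i.i.d.\ innovations $\e_t$ and a measurable map $G$. Take an independent copy $(\e_t')$ of $(\e_t)$, and put $X_k^*=G(\dots,\e'_{-1},\e'_0,\e_1,\dots,\e_k)$ for $k\ge0$. Fix $0<\beta\le\omega<\infty$.

\begin{assumption}\label{as:mom}
$\E\|X_0\|^\omega\le C_\omega$.
\end{assumption}

\begin{assumption}\label{as:dep}
$\E\|X_k-X_k^*\|^\beta\le C_1\theta(k)$ for all $k\ge0$, where either
\[
\text{\rm(G)}\quad\theta(k)=e^{-C_2k},\ C_2>0,\qquad\text{or}\qquad
\text{\rm(P)}\quad\theta(k)=(1+k)^{-\gamma},\ \gamma>0.
\]
\end{assumption}

Let $\mathcal P$ be the class of series \eqref{e:series} that satisfy both assumptions, for given $\theta$ and given $C_\omega,C_1>0$. Case (G) is the geometric moment contraction used by \citet{lu}, who take $\beta\ge1$ and $\omega\ge2$. The restriction $\omega\ge\beta$ loses nothing, because Assumption \ref{as:dep} at $k=0$ forces a finite $\beta$-th moment.

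\subsection{GAN for the joint distribution}

Let $Y_t=(X_{t-l+1},\dots,X_t)\in\R^D$, whose law is $\pi^l$. Let $\hat\pi_n$ be the empirical measure of the $\bar n=n-l+1\ge n/2$ observed blocks $Y_l,\dots,Y_n$. Let $\nu$ be an absolutely continuous probability measure on $\R$, and let $\hat\nu_m$ be the empirical measure of $m$ independent draws from $\nu$. For a generator family $\mathcal G$ and a discriminator family $\mathcal D$, the GAN estimator is $\hat g_\#\nu$, where $\hat g\in\mathcal G$ is any measurable choice with
\begin{equation}\label{e:gan}
\mathcal L(\hat g)\le\inf_{g\in\mathcal G}\mathcal L(g)+\frac1n,\qquad
\mathcal L(g)=\sup_{d\in\mathcal D}\{\hat\pi_n(d)-\hat\nu_m(d\circ g)\}.
\end{equation}

\subsection{DNN model assumptions}

Let $\mathcal{NN}(N,L)$ be the set of ReLU networks, with biases, that have at most $L$ hidden layers of width at most $N$. In $\mathcal{NN}(N,L,K)$, the product of the operator norms of the weight matrices is also required to be at most $K\in(0,\infty]$.

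\begin{assumption}\label{as:net}
The family $\mathcal G$ consists of the maps $\R\to\R^D$ in $\mathcal{NN}(N_{\mathcal G},L_{\mathcal G})$, where
\begin{equation}\label{e:size}
N_{\mathcal G}\ge7D+1,\quad L_{\mathcal G}\ge2,\quad
\bar n\le\frac{N_{\mathcal G}-D-1}{2}\Big\lfloor\frac{N_{\mathcal G}-D-1}{6D}\Big\rfloor\Big\lfloor\frac{L_{\mathcal G}}2\Big\rfloor+2.
\end{equation}
The family $\mathcal D$ consists of the $A$-Lipschitz maps $\R^D\to[-B,B]$ in $\mathcal{NN}(N_{\mathcal D},L_{\mathcal D},K_{\mathcal D})$, where $A\ge\sqrt D$ and $B\ge1$ are fixed and
\[
N_{\mathcal D}\ge2Dn,\qquad L_{\mathcal D}\ge\lceil\log_2n\rceil+2,\qquad K_{\mathcal D}\ge6\sqrt D\,n^2.
\]
The number of simulated draws satisfies $m\ge n^3(N_{\mathcal G}+1)^{L_{\mathcal G}}$.
\end{assumption}

The generator size \eqref{e:size} is the one used by \citet{lu}, but we do not constrain the range or the weights of the generator. One may take $L_{\mathcal G}=2$, $N_{\mathcal G}\asymp\sqrt n$ and $m\asymp n^4$. We have not optimized $m$ or the size of the discriminator.

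\section{Main Results}\label{sec:main}

\subsection{Non-asymptotic bound for the estimator}

Define
\[
\rho_1=\frac12,\quad\rho_2=\frac bD,\quad\rho_3=\frac{\gamma\bar b}{\beta},\quad
\rho_4=\frac{\gamma}{1+\gamma},\quad\rho_5=\frac{\omega}{\omega+D+(\omega-\beta)/\gamma}.
\]
In case (G) we let $\gamma\to\infty$, so that $\rho_3=\infty$, $\rho_4=1$ and $\rho_5=\omega/(\omega+D)$. Put
\[
\rho=\min_{1\le i\le5}\rho_i,\qquad\kappa=\#\{1\le i\le5:\rho_i=\rho\},\qquad\rho_0=\rho_1\wedge\rho_2.
\]
With $\Lambda(x)=1+(\omega-\beta)\log x$, the rate is
\[
\psi_n=\begin{cases}
n^{-\rho}&\text{in case (P)},\\
n^{-\rho_0}+\big(\Lambda(n)/n\big)^{\omega/(\omega+D)}&\text{in case (G)}.
\end{cases}
\]

\begin{theorem}[Non-asymptotic Bound]\label{thm:upper}
Under Assumptions \ref{as:mom}, \ref{as:dep} and \ref{as:net}, the estimator \eqref{e:gan} has the following properties for every $b>0$.

(i) In both cases (G) and (P),
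\[
\E\,\dH(\pi^l,\hat g_\#\nu)\le C\psi_n(\log n)^{\kappa-1}.
\]

(ii) In case (G), for every $u\ge1$, with probability at least $1-3e^{-u}$,
\[
\dH(\pi^l,\hat g_\#\nu)\le C\psi_n(\log n)^{\kappa-1}+C\sqrt{u(u+\log n)/n}.
\]
\end{theorem}

\begin{remark}
Up to logarithms, the bound of \citet{lu} contains the terms $a_n^bK_{\mathcal D}^{-b/(D+1)}$ and $K_{\mathcal D}n^{-1/2}$, where $a_n$ is a truncation level. Under the moment condition it also contains a term of order $a_n^{-\omega}$. (Part (ii) of their theorem prints $a_n$ in the first term. We use $a_n^b$, which is what their Lemma 5.1 gives.) The best exponent these terms allow is
\[
\Big\{2+2(D+1)\Big(\frac1b+\frac1\omega\Big)\Big\}^{-1},
\]
with $1/\omega=0$ for sub-Gaussian data. In case (G) our exponent is $1/\max\{2,D/b,1+D/\omega\}$, which is always larger.
\end{remark}

\subsection{Minimax lower bound}

\begin{theorem}[Lower Bound]\label{thm:lower}
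In both cases (G) and (P), for all $l,p\ge1$ and $b>0$,
\[
\inf_{\tilde\pi}\ \sup_{\mathcal P}\ \E\,\dH(\pi^l,\tilde\pi)\ge c\,\psi_n,
\]
where the infimum runs over all, possibly randomized, estimators based on $X_1,\dots,X_n$.
\end{theorem}

\begin{remark}
If $\kappa=1$, the minimax risk is thus of exact order $\psi_n$, and the GAN attains it. If $\kappa>1$, we determine the exponent but not the power of the logarithm. The theorems are statistical statements for fixed $D$. They do not address how to compute a solution of \eqref{e:gan}.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Geometric contraction}
Let $2b\ne D$. If $\omega/(\omega+D)>\rho_0$, the minimax rate is $n^{-b/D}\vee n^{-1/2}$, with no logarithm. This holds whenever $\omega>D$, so the upper bound applies to all sub-Gaussian series. If instead $\omega/(\omega+D)<\rho_0$, the minimax rate is
\[
n^{-\omega/(\omega+D)}\quad\text{for }\omega=\beta,\qquad
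(\log n/n)^{\omega/(\omega+D)}\quad\text{for }\omega>\beta.
\]
The logarithm arises because, for $\omega>\beta$, a value of size $R$ may persist for about $\log R$ steps.

\subsection{The threshold for the independent rate}
Let $b=\beta=1$ and $D\ge3$ in case (P). For bounded data, blocking at one length $M$ leads to the terms $M^{-\gamma}+(M/n)^{1/D}$, hence to $n^{-1/(D+1/\gamma)}$. This is slower than $n^{-1/D}$ for every $\gamma$. Theorem \ref{thm:upper} gives $n^{-1/D}$ as soon as $\gamma>1/(D-1)$ and $\omega$ is large enough. By Theorem \ref{thm:lower}, no estimator attains this rate over $\mathcal P$ if $\gamma<1/(D-1)$.

\subsection{Linear processes with long memory}
Let $X_t=\sum_{i\ge0}A_i\e_{t-i}$, where the innovations are centered with all moments finite, and $\|A_i\|=O(i^{-a})$ with $a>1/2$. The innovations may be discrete. By the Marcinkiewicz--Zygmund inequality, (P) holds with $\gamma=\beta(a-1/2)$ for every $\beta=\omega\ge2$. Taking $\beta$ large gives the exponent $\min\{1/2,b/D,\bar b(a-1/2)\}$. For $b=1$ and $D\ge3$, the expected error is $O(n^{-1/D})$ whenever $a>1/2+1/D$. This range includes non-summable coefficients.

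\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

We first reduce the problem to $\dH(\pi^l,\hat\pi_n)$, and then bound the mean and the deviations of this quantity.

\subsection{Auxiliary lemmas}

We use three known results.
\begin{itemize}
\item[(F1)] Under \eqref{e:size}, for absolutely continuous $\nu$ and every probability measure $\mu$ on $\R^D$ supported on at most $\bar n$ points, $\inf_{g\in\mathcal G}\mathcal W_1(\mu,g_\#\nu)=0$, where $\mathcal W_1$ is the Wasserstein distance [\citet[Lemma 3.2]{yang}].
\item[(F2)] For a class of sets of VC dimension $V\ge1$, $\E\sup_I|\hat\nu_m(I)-\nu(I)|\le C\sqrt{V/m}$, with an absolute constant [\citet[Theorem 8.3.23]{vershynin}].
\item[(F3)] If a function of independent variables changes by at most $c_i$ when its $i$-th argument changes, then it exceeds its mean by more than $(u\sum_ic_i^2/2)^{1/2}$ with probability at most $e^{-u}$ [\citet{mcdiarmid}].
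\end{itemize}

\subsubsection{Error decomposition}

Let $\Delta_m=\sup_I|\hat\nu_m(I)-\nu(I)|$, where $I$ ranges over the unions of at most $n(N_{\mathcal G}+1)^{L_{\mathcal G}}$ intervals.

\begin{lemma}[Error Decomposition]\label{lem:dec}
Under Assumption \ref{as:net},
\[
\dH(\pi^l,\hat g_\#\nu)\le\dH(\pi^l,\hat\pi_n)+C(n^{-1}+\Delta_m)^{\bar b}.
\]
\end{lemma}

\begin{proof}
Let $W$ be the optimal transport distance for the metric $\|x-y\|_1\wedge1$. By \eqref{e:mod} and Jensen's inequality, $\dH\le CW^{\bar b}$. By Kantorovich duality, $W(\mu,\mu')$ is the supremum of $\mu(f)-\mu'(f)$ over the functions $f:\R^D\to[0,1]$ that are $1$-Lipschitz for $\|\cdot\|_1$. Among these is the class $\mathcal C$ of functions
\[
d(x)=\max_{1\le i\le n}(c_i-\|x-y_i\|_1)_+,\qquad c_i\in[0,1],\ y_i\in\R^D.
\]
Given such an $f$, let the $y_i$ list the observed blocks, with repetitions, and take $c_i=f(y_i)$, as in McShane's extension formula. Then $d\le f$, with equality at each $y_i$. Hence, for every $\mu$,
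\begin{equation}\label{e:cone}
W(\hat\pi_n,\mu)=\sup_{d\in\mathcal C}\{\hat\pi_n(d)-\mu(d)\}.
\end{equation}

We check that $\mathcal C\subset\mathcal D$. A first layer of width $2Dn$ computes the positive and negative parts of the coordinates of all $x-y_i$. A second layer computes the $n$ terms of the maximum. The two weight matrices have norms $\sqrt{2n}$ and $\sqrt{2D}$. Then $\lceil\log_2n\rceil$ layers compute the maximum through $v\vee w=(v-w)_++w_+$, valid for $v,w\ge0$. Each of these rounds contributes at most $2^{3/2}$ to the product of norms, which is therefore at most $2\sqrt{Dn}\,(2n)^{3/2}\le6\sqrt Dn^2$. Finally, $d$ is $\sqrt D$-Lipschitz and bounded by $1$.

Every $d\in\mathcal D$ satisfies $|d(x)-d(y)|\le(A\vee2B)(\|x-y\|_1\wedge1)$. Together with \eqref{e:cone}, this gives
\[
W(\hat\pi_n,g_\#\hat\nu_m)\le\mathcal L(g)\le(A\vee2B)\,W(\hat\pi_n,g_\#\hat\nu_m).
\]
Each $g\in\mathcal G$ has at most $(N_{\mathcal G}+1)^{L_{\mathcal G}}$ affine pieces, since a layer adds at most $N_{\mathcal G}$ breakpoints to each piece. For $d\in\mathcal C$ and $v\in(0,1)$, the set $\{d>v\}$ is a union of $n$ convex sets. So $\{d\circ g>v\}$ is one of the sets $I$ in the definition of $\Delta_m$. Integrating over $v$ and using \eqref{e:cone}, we get
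\[
|W(\hat\pi_n,g_\#\hat\nu_m)-W(\hat\pi_n,g_\#\nu)|\le\Delta_m.
\]
By (F1), $\inf_g\mathcal L(g)\le(A\vee2B)\Delta_m$. Hence $W(\hat\pi_n,\hat g_\#\nu)\le n^{-1}+C\Delta_m$, and the triangle inequality completes the proof.
\end{proof}

\subsubsection{Increments of H\"older functions}

From now on, $\delta$ ranges over $\{2^j:j\in\Z\}$ and $\bar\delta=\delta\wedge1$. The next expansion starts at scale $\bar\delta$ instead of scale $1$, which avoids a logarithmic loss at $b=1$.

\begin{lemma}\label{lem:rep}
Fix $\delta$. There are continuous kernels $\Psi_j(z;x,y)$, $j\ge0$, with values in $\R$ or $\R^D$, and for each $f\in\mathcal H$ continuous functions $c_j^f$, such that for $\|x-y\|\le\delta$,
\begin{gather}
f(x)-f(y)=\sum_{j\ge0}\int\langle c_j^f(z),\Psi_j(z;x,y)\rangle\dif z,\qquad
\sup_z\|c_j^f(z)\|\le C\bar\delta^{\bar b}2^{-jb},\label{e:rep}\\
\|\Psi_j(z;x,y)\|\le C(2^j/\bar\delta)^D\one\{\|z-y\|\le2\delta\},\qquad
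\int\|\Psi_j(z;x,y)\|\dif z\le C.\label{e:ker}
\end{gather}
\end{lemma}

\begin{proof}
Take a smooth $\varphi$ supported in the unit ball, with integral $1$ and with vanishing moments of orders $1,\dots,r$. Put $h_j=2^{-j}\bar\delta$ and $\varphi_j=h_j^{-D}\varphi(\cdot/h_j)$. Taylor's formula gives $\|\varphi_j*f-f\|_\infty\le Ch_j^b$. Thus $\varphi_j*\varphi_j*f\to f$ uniformly, and
\[
f=\varphi_0*\varphi_0*f+\sum_{j\ge1}(\varphi_j+\varphi_{j-1})*(\varphi_j-\varphi_{j-1})*f.
\]
For $j\ge1$, let
\[
c_j^f=(\varphi_j-\varphi_{j-1})*f,\qquad
\Psi_j=(\varphi_j+\varphi_{j-1})(x-z)-(\varphi_j+\varphi_{j-1})(y-z).
\]
Then $|c_j^f|\le Ch_j^b\le C\bar\delta^{\bar b}2^{-jb}$. If $\delta\ge1$, let $c_0^f=\varphi_0*f$ and $\Psi_0=\varphi_0(x-z)-\varphi_0(y-z)$. If $\delta<1$, integrate the gradient of $\varphi_0*\varphi_0*f$ along the segment from $y$ to $x$. This gives the term $j=0$ with
\[
c_0^f=\delta\,\nabla(\varphi_0*f),\qquad
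\Psi_0=\frac{x-y}{\delta}\int_0^1\varphi_0(y+v(x-y)-z)\dif v.
\]
Here $\|c_0^f\|\le C\delta^{\bar b}$ by \eqref{e:mod}, because $\nabla(\varphi_0*f)(z)=\int\nabla\varphi_0(w)\{f(z-w)-f(z)\}\dif w$. In all cases \eqref{e:ker} follows from the formulas, since every $h_j\le\delta$.
\end{proof}

\subsubsection{Statistical error}

Let $Y_t^{(k)}$ be obtained from $Y_t$ by replacing $\e_i$ with $\e_i'$ for all $i\le t-k$. It has law $\pi^l$ and is independent of $\mathcal F_{t-k}$, where $\mathcal F_t=\sigma(\e_i:i\le t)$. Write $\E_t=\E[\,\cdot\mid\mathcal F_t]$. Applying Assumptions \ref{as:mom} and \ref{as:dep} to each of the $l$ components gives
\begin{equation}\label{e:block}
\E\|Y_t-Y_t^{(k)}\|^\beta\le C\theta(k\vee1),\qquad\E\|Y_t-Y_t^{(k)}\|^\omega\le C.
\end{equation}
For $k\in\mathbb K=\{0,1,2,4,8,\dots\}$, define
\[
\Omega_{t,k,\delta}=\{\delta/2<\|Y_t-Y_t^{(k)}\|\le\delta\},\qquad P_{k,\delta}=\PP(\Omega_{t,k,\delta}).
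\]

\begin{lemma}[Multiscale Coupling Inequality]\label{lem:key}
Let $0<s\le\rho_0$. Put $\ell_n=\log n$ if $s=\rho_1=\rho_2$, and $\ell_n=1$ otherwise. Then $\E\,\dH(\pi^l,\hat\pi_n)\le C_s\ell_nS$, where $C_s$ depends only on $s,b,D$, and
\begin{equation}\label{e:S}
S=\sum_{k\in\mathbb K}\sum_\delta\bar\delta^{\bar b}P_{k,\delta}
\min\Big\{1,\Big(\frac{(k\vee1)(\delta\vee1)^D}{nP_{k,\delta}}\Big)^s\Big\}.
\end{equation}
Terms with $P_{k,\delta}=0$ are read as zero.
\end{lemma}

\begin{proof}
Step 1: decomposition. Write $M=k\vee1$, so that $k+M$ is the successor of $k$ in $\mathbb K$. We have $\E_{t-k}f(Y_t^{(k)})=\pi^l(f)$. By \eqref{e:mod} and \eqref{e:block},
\[
\E\sup_{f\in\mathcal H}|\E_{t-k}f(Y_t)-\pi^l(f)|\le C\,\E(\|Y_t-Y_t^{(k)}\|\wedge1)^{\bar b}\to0\qquad(k\to\infty).
\]
Telescoping over $k$, and then splitting according to $\delta$, gives
\[
f(Y_t)-\pi^l(f)=\sum_{k\in\mathbb K}\sum_\delta(\E_{t-k}-\E_{t-k-M})
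\big[\{f(Y_t)-f(Y_t^{(k)})\}\one_{\Omega_{t,k,\delta}}\big].
\]
For each $(k,\delta,j)$, take the kernel $\Psi_j$ of Lemma \ref{lem:rep} and define the stationary sequences
\[
V_t(z)=\E_{t-k}\big[\Psi_j(z;Y_t,Y_t^{(k)})\one_{\Omega_{t,k,\delta}}\big],\qquad
U_t(z)=V_t(z)-\E_{t-k-M}V_t(z).
\]
They do not depend on $f$. By \eqref{e:rep} and Fubini's theorem,
\begin{equation}\label{e:T}
\E\,\dH(\pi^l,\hat\pi_n)\le C\sum_{k,\delta,j}\bar\delta^{\bar b}2^{-jb}T_{k,\delta,j},\qquad
T_{k,\delta,j}=\int\E\Big\|\frac1{\bar n}\sum_{t=l}^nU_t(z)\Big\|\dif z.
\end{equation}

Step 2: two bounds for $T_{k,\delta,j}$. Put $v(z)=\E\|V_t(z)\|$. The second bound in \eqref{e:ker} gives $\int v\le CP_{k,\delta}$, and hence $T_{k,\delta,j}\le CP_{k,\delta}$.

Next, $Y_t^{(k)}$ has conditional law $\pi^l$ given $\mathcal F_{t-k}$. So the first bound in \eqref{e:ker} gives, almost surely,
\[
\|V_t(z)\|\le w(z):=C(2^j/\bar\delta)^D\,\pi^l\{y:\|y-z\|\le2\delta\}.
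\]
The function $w$ is not random, and $\int w\le C2^{jD}(\delta/\bar\delta)^D=C2^{jD}(\delta\vee1)^D$. It follows that
\[
\E\|U_t(z)\|^2\le\E\|V_t(z)\|^2\le w(z)v(z).
\]
If $t'\le t-M$, then $U_{t'}(z)$ is $\mathcal F_{t-k-M}$-measurable, and so it is orthogonal to $U_t(z)$. Therefore
\[
\E\Big\|\frac1{\bar n}\sum_{t=l}^nU_t(z)\Big\|^2\le\frac{2M}{\bar n}w(z)v(z).
\]
Take square roots and apply the Cauchy--Schwarz inequality in $z$. Combined with the first bound, this yields
\begin{equation}\label{e:Tbound}
T_{k,\delta,j}\le CP_{k,\delta}\min\{1,(2^{jD}x)^{1/2}\},\qquad
x=\frac{M(\delta\vee1)^D}{nP_{k,\delta}}\ge\frac1n.
\end{equation}

Step 3: summation over $j$. The sum $\sum_{j\ge0}2^{-jb}\min\{1,(2^{jD}x)^{1/2}\}$ is always at most $C$. For $x<1$, split it at $2^{jD}=1/x$. It is then at most $Cx^{\rho_0}$ if $2b\ne D$, and at most $Cx^{1/2}\log(e/x)$ if $2b=D$. In every case it is at most $C_s\ell_n\min\{1,x^s\}$. Now \eqref{e:T} and \eqref{e:Tbound} give the result.
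\end{proof}

\begin{lemma}[Rate for the Empirical Measure]\label{lem:rate}
Under Assumptions \ref{as:mom} and \ref{as:dep},
\[
\E\,\dH(\pi^l,\hat\pi_n)\le C\psi_n(\log n)^{\kappa-1}.
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:key} with $s=(\rho+\rho_0)/2$. Let $\iota=\one\{\rho=\rho_0\}$, so that $s=\rho$ if $\iota=1$, and $\rho<s<\rho_0$ if $\iota=0$. Let $\kappa'=\#\{i\in\{3,4,5\}:\rho_i=\rho\}$. Then $\kappa'+\iota\ge1$ and $\ell_n(\log n)^{\kappa'+\iota-1}=(\log n)^{\kappa-1}$. It suffices to prove
\begin{equation}\label{e:goal}
S\le C\psi_n(\log n)^{\kappa'+\iota-1}.
\end{equation}
Each term of \eqref{e:S} is nondecreasing in $P_{k,\delta}$. By \eqref{e:block} and Markov's inequality, with $M=k\vee1$,
\begin{equation}\label{e:P}
P_{k,\delta}\le C\min\{1,\ \theta(M)\delta^{-\beta},\ \delta^{-\omega}\}.
\end{equation}
Each value $M=2^i$, $i\ge0$, comes from at most two values of $k$.

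\emph{Case (P).} Write $M=2^i$, $\delta=2^j$ and $\tau=\log_2n$. On the half-plane $i\ge0$, define
\[
F_0=\max\{0,\gamma i+\beta j,\omega j\},\qquad F_1=F_0+\bar b\,j_-,\qquad F_2=F_0+i+Dj_+.
\]
By \eqref{e:P}, the corresponding term of $S$ is at most a constant times
\[
2^{-F_1}\min\{1,2^{s(F_2-\tau)}\}=n^{-\rho}\,2^{-(F_1-\rho F_2)}\chi(F_2-\tau),
\]
where $\chi(w)=2^{-\rho w}\min\{1,2^{sw}\}\le1$. Since $F_1$ and $F_2$ are Lipschitz, this expression varies by a bounded factor on each unit square. Hence
\begin{equation}\label{e:int}
S\le Cn^{-\rho}\iint_{i\ge0}2^{-(F_1-\rho F_2)}\chi(F_2-\tau)\dif i\dif j.
\end{equation}
The following rays divide the half-plane into cones on which $F_1$ and $F_2$ are linear:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c}
\text{direction }(i,j)&F_1&F_2&F_1/F_2\\ \hline
(0,-1)&\bar b&0&\infty\\
(1,-\gamma/\beta)&\bar b\gamma/\beta&1&\rho_3\\
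(1,0)&\gamma&1+\gamma&\rho_4\\
((\omega-\beta)/\gamma,1)&\omega&\omega+D+(\omega-\beta)/\gamma&\rho_5\\
(0,1)&\omega&\omega+D&\omega/(\omega+D)
\end{array}
\]
If $\omega=\beta$, the last ray repeats the previous one and is omitted. Otherwise its ratio exceeds $\rho_5$. Thus $F_1-\rho F_2\ge0$ on every ray. Equality holds on exactly $\kappa'$ rays, which we call critical, and $F_2>0$ in their directions.

Parametrize a cone as $xe+ye'$ with $x,y\ge0$, where $e,e'$ are its two edge directions. There are three possibilities for its contribution to the integral in \eqref{e:int}.
\begin{itemize}
\item If neither edge is critical, the integrand decays exponentially in $x$ and $y$. The contribution is at most $C$.
\item If only $e$ is critical, the first factor equals $2^{-cy}$. Integrating first in $x$ bounds the contribution by $C\int_0^\infty\chi(w-\tau)\dif w\le C\tau^\iota$.
\item If both edges are critical, the contribution is $C\int_0^\infty w\,\chi(w-\tau)\dif w\le C\tau^{1+\iota}$.
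\end{itemize}
Here we used that $\chi$ decays exponentially at $+\infty$, and also at $-\infty$ when $\iota=0$. The second possibility requires $\kappa'\ge1$, and the third requires $\kappa'\ge2$. This proves \eqref{e:goal}.

\emph{Case (G).} Let $\eta=1\wedge(\bar b/\beta)$. By \eqref{e:P}, $P_{k,\delta}\le C(e^{-C_2M}\delta^{-\beta})^\eta$. As $s\le1/2$, the terms of $S$ with $\delta\le1$ sum to at most
\[
n^{-s}\sum_k\sum_{\delta\le1}\delta^{\bar b}(MP_{k,\delta})^{1/2}
\le Cn^{-s}\sum_kM^{1/2}e^{-\eta C_2M/2}\sum_{\delta\le1}\delta^{\bar b/2}\le C\psi_n.
\]
For $\delta>1$ we have $P_{k,\delta}\le C\delta^{-\omega}$. If moreover $M>2(\omega-\beta)(\log\delta)/C_2$, then $P_{k,\delta}\le C\delta^{-\omega}e^{-C_2M/2}$. Lowering the exponent $s$ can only increase a term of $S$. So for a fixed $s'\in(0,s]$, summation over the dyadic values of $M$ bounds the total of the terms with a given $\delta>1$ by
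\begin{equation}\label{e:geo}
(\delta^D/n)^{s'}\sum_kM^{s'}P_{k,\delta}^{1-s'}
\le C\delta^{-\omega}\big(\Lambda(\delta)\delta^{\omega+D}/n\big)^{s'}.
\end{equation}
If $\rho_5>\rho$, take $s'=s=\rho_0<\rho_5$. The sum of \eqref{e:geo} over $\delta>1$ is then at most $Cn^{-\rho_0}$.

If $\rho_5=\rho$, then $\kappa'=1$. Put $R=(n/\Lambda(n))^{1/(\omega+D)}$, so that $R\le n$ and $R^{-\omega}\le\psi_n$. Since $\Lambda(\delta)\le C\Lambda(n)\{1+(\log(\delta/R))_+\}$, the right side of \eqref{e:geo} is at most
\[
CR^{-\omega}(\delta/R)^{(\omega+D)(s'-\rho_5)}\{1+(\log(\delta/R))_+\}.
\]
Use $s'=s$ for $1<\delta\le R$, and $s'=\rho_5/2$ for $\delta>R\vee1$. The two sums are at most $CR^{-\omega}(\log n)^\iota$ and $CR^{-\omega}$. This proves \eqref{e:goal}.
\end{proof}

\subsubsection{Concentration}

\begin{lemma}\label{lem:conc}
Let $Z=\dH(\pi^l,\hat\pi_n)$. In case (G), for every $u\ge1$, with probability at least $1-2e^{-u}$,
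\[
Z\le\E Z+C\sqrt{u(u+\log n)/n}.
\]
\end{lemma}

\begin{proof}
For an integer $M\ge1$, define $\tilde Z$ like $Z$, but with each $f(Y_t)$ replaced by $\E_tf(Y_t^{(M)})$. This variable lies in $[-1,1]$ and depends only on $\e_{t-M+1},\dots,\e_t$. By \eqref{e:mod}, \eqref{e:block} and Jensen's inequality,
\[
\E|Z-\tilde Z|\le C\,\E\|Y_0-Y_0^{(M)}\|^{\bar b\wedge\beta}\le Ce^{-c_1M}
\]
for a constant $c_1>0$. Take $M=\lceil(u+\log n)/c_1\rceil$. If $M>n$, the lemma follows from $Z\le2$. Otherwise, note that $\E\tilde Z\le\E Z+C/n$. By Markov's inequality, $Z\le\tilde Z+C/n$ with probability at least $1-e^{-u}$.

Group the innovations on which $\tilde Z$ depends into at most $3n/M$ consecutive blocks of length $M$. Changing one block affects at most $2M$ summands, so it changes $\tilde Z$ by at most $4M/\bar n$. By (F3), $\tilde Z\le\E\tilde Z+C\sqrt{Mu/n}$ with probability at least $1-e^{-u}$. The lemma follows.
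\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

The unions of at most $J$ intervals have VC dimension $2J$. By (F2) and the condition on $m$, we have $\E\Delta_m\le C/n$. Also $n^{-\bar b}\le n^{-b/D}\vee n^{-1/2}\le\psi_n$. Part (i) now follows from Lemmas \ref{lem:dec} and \ref{lem:rate} and Jensen's inequality.

In part (ii) we may assume $u\le n$, since $\dH\le2$. By (F3), $\Delta_m\le C/n+\sqrt{u/(2m)}\le C/n$ with probability at least $1-e^{-u}$. Lemmas \ref{lem:dec}, \ref{lem:rate} and \ref{lem:conc} complete the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

\subsection{An auxiliary lemma}

Four of the five regimes come from one construction: at random times the series draws a word of $l$ letters, and then repeats it for at most $M$ steps. We analyse it by Assouad's method [\citet[Chapter 2]{tsybakov}].

\begin{lemma}\label{lem:words}
Let $h,\alpha\in(0,1]$, let $J\ge1$ be an integer, and let $M$ be a positive multiple of $l$. Put $R=hJ^{1/D}$. There is a finite family of series \eqref{e:series} with
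\begin{equation}\label{e:wordmom}
\E\|X_0\|^\omega\le C\alpha R^\omega,\qquad
\E\|X_k-X_k^*\|^\beta\le C\alpha R^\beta\one\{k<M\},
\end{equation}
over which every estimator has maximal risk at least
\begin{equation}\label{e:wordrisk}
c\,h^b\alpha\min\Big\{1,\Big(\frac{JM}{(n+M)\alpha}\Big)^{1/2}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
View $w\in\R^D$ as a word with letters $w_0,\dots,w_{l-1}\in\R^p$. Consider the open orthant in which $w_0$ has positive coordinates and all other letters have negative coordinates. In it choose $2J$ distinct points $w^{j,\pm}\in h\Z^D$, $1\le j\le J$, of norm at most $CR$. Set
\[
\lambda=\frac{\alpha}{2M},\qquad a=\frac14\min\Big\{1,\Big(\frac{J}{(n+M)\lambda}\Big)^{1/2}\Big\}.
\]
For $\zeta\in\{-1,1\}^J$, let $\e_t$ equal $w^{j,\pm}$ with probability $\lambda(1\pm a\zeta_j)/(2J)$, and equal $0$ with probability $1-\lambda$. If $\e_{t-M+1},\dots,\e_t$ all vanish, put $X_t=0$. Otherwise let $t'\le t$ be the last time with $\e_{t'}\ne0$, and let $X_t$ be the letter of $\e_{t'}$ with index $(t-t')\bmod l$. Then $\|X_t\|\le CR$, $\PP(X_t\ne0)\le\alpha$, and $X_k=X_k^*$ for $k\ge M$. This proves \eqref{e:wordmom}.

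Let $w$ be one of the chosen words. Because of the signs of the letters, $(X_1,\dots,X_l)=w$ if and only if, for some $0\le i<M/l$, we have $\e_{1-il}=w$ and the next $il+l-1$ innovations vanish. These events are disjoint, and $(1-\lambda)^M\ge1/2$. So the block law satisfies
\[
\pi_\zeta^l\{w^{j,\pm}\}=Q\,\frac{1\pm a\zeta_j}{2J},\qquad
Q=\lambda\sum_{i=0}^{M/l-1}(1-\lambda)^{il+l-1}\ge\frac{\alpha}{4l}.
\]
Take a smooth $\phi$ supported in the ball of radius $1/3$, with $\phi(0)=1$, and put
\[
f_j(x)=\phi\big((x-w^{j,+})/h\big)-\phi\big((x-w^{j,-})/h\big).
\]
As $\pi^l_\zeta$ is supported on $h\Z^D$, we have $\pi^l_\zeta(f_j)=Qa\zeta_j/J$. The $f_j$ have disjoint supports, so the derivatives of order $i\le r+1$ of $h^b\sum_j\pm f_j$ are bounded by $Ch^{b-i}$. Hence $ch^b\sum_j\pm f_j\in\mathcal H$ for every choice of signs. Let $\tilde\zeta_j$ be the sign of $\tilde\pi(f_j)$, with ties broken arbitrarily. Then
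\begin{equation}\label{e:ham}
\dH(\pi^l_\zeta,\tilde\pi)\ge ch^b\sum_j|\tilde\pi(f_j)-\pi^l_\zeta(f_j)|
\ge\frac{ch^bQa}{J}\,\#\{j:\tilde\zeta_j\ne\zeta_j\}.
\end{equation}

If $\zeta$ and $\zeta'$ differ in one coordinate, the $\chi^2$ divergence between the two innovation laws is at most $8\lambda a^2/J$. The sample is a function of at most $n+M$ innovations, and this function does not depend on $\zeta$. The Kullback--Leibler divergence between the two sample laws is therefore at most $8(n+M)\lambda a^2/J\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly distributed $\zeta$, this gives $\PP(\tilde\zeta_j\ne\zeta_j)\ge1/4$ for every $j$. Averaging \eqref{e:ham} proves \eqref{e:wordrisk}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

If $f\in\mathcal H$ and $0<c_0\le1$, then $c_0^bf(\cdot/c_0)\in\mathcal H$. So multiplying all series of a family by $c_0$ preserves a lower bound up to the factor $c_0^b$. It therefore suffices to verify Assumptions \ref{as:mom} and \ref{as:dep} with some constants, independent of $n$, in place of $C_\omega$ and $C_1$. For the family of Lemma \ref{lem:words}, it is enough that
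\begin{equation}\label{e:adm}
\alpha R^\omega\le C,\qquad\alpha R^\beta\le C\theta(M).
\end{equation}
In all the choices below, $M\le Cn$.

\emph{The exponents $\rho_1$ and $\rho_2$.} Take $M=l$ and $\alpha=1$. The choices $(h,J)=(1,1)$ and $(h,J)=(n^{-1/D},n)$ both have $R=1$, so \eqref{e:adm} holds in cases (G) and (P). They give the lower bounds $cn^{-1/2}$ and $cn^{-b/D}$.

\emph{The exponent $\rho_4$ in case (P).} Take $h=J=1$, $\alpha=n^{-\rho_4}$ and $M=l\lceil n^{1/(1+\gamma)}\rceil$. Then $\alpha\asymp M^{-\gamma}$, which gives \eqref{e:adm}. Since $JM\ge n\alpha$, the bound \eqref{e:wordrisk} is at least $cn^{-\rho_4}$.

\emph{The exponent $\rho_5$.} Take $h=1$ and $J=\lceil\alpha^{-D/\omega}\rceil$, so that $R\asymp\alpha^{-1/\omega}$. Then \eqref{e:adm} reduces to $\alpha^{1-\beta/\omega}\le C\theta(M)$. This holds for the choices
\begin{align*}
\text{(P)}\qquad&\alpha=n^{-\rho_5},&&M=l\big\lceil\alpha^{-(\omega-\beta)/(\gamma\omega)}\big\rceil,\\
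\text{(G)}\qquad&\alpha=1\wedge(\Lambda(n)/n)^{\rho_5},&&M=l\Big\lceil1+\frac{(\omega-\beta)\log(1/\alpha)}{l\omega C_2}\Big\rceil.
\end{align*}
In case (P), $JM/\alpha\ge\alpha^{-1/\rho_5}=n$. In case (G), $\alpha\asymp(\Lambda(n)/n)^{\rho_5}$ and $M\asymp\Lambda(n)$, so $JM/\alpha\ge M\alpha^{-1/\rho_5}\ge cn$. In both cases \eqref{e:wordrisk} is at least $c\alpha$.

\emph{The exponent $\rho_3$ in case (P).} Let $h=n^{-\gamma/\beta}$, and let the $\e_t$ be Bernoulli with mean $1/(4n)$. We compare the zero series with
\[
X_t=\big(h\max\{\e_{t-n+1},\dots,\e_t\},0,\dots,0\big).
\]
This series is bounded by $1$, and $\E\|X_k-X_k^*\|^\beta\le n^{-\gamma}\one\{k<n\}\le\theta(k)$. Also $\PP(X_0\ne0)\ge1-e^{-1/4}$. Use the test function $(|x_1|\wedge1)^b$ if $b\le1$, and $c\sin x_1$ if $b>1$. It shows that the two block laws are at distance at least $ch^{\bar b}=cn^{-\rho_3}$. With probability at least $1/2$, the sample $X_1,\dots,X_n$ is identically zero. By the triangle inequality, the risks of any estimator under the two series sum to at least $cn^{-\rho_3}$.

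The largest of these lower bounds is at least $c\psi_n$. \qed

\end{document}
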